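# The minimax cost of adjusting for latent variables when the primary effects are sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent variables that are correlated with a treatment bias its estimated effect on each of $N$ genes. When only $s$ genes are affected, the bias can be removed. For one strong latent variable, Sun, Zhang and Owen (2012) bounded the squared error of a version of their LEAPP method by $16\tau^2s\log(N)/(1-B)^2$. Here $\tau^2$ is the variance for an oracle that observes the latent variable, and $B$ measures how concentrated the loadings are. Under their assumptions, with $s/N\to0$, we reduce this to $(2+o(1))\tau^2s\log(N/s)$, which even the oracle cannot improve. We then find the minimax rate for any fixed number of latent variables, with loadings that may be weak and arbitrarily close to being sparse. It is the oracle's rate plus an explicit cost of adjustment. This gives a necessary and sufficient condition for attaining the oracle's rate.

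## 1. Introduction

An expression study compares thousands of genes with one primary variable, such as age. Batch effects and other unrecorded variables act on many genes at once. If they are correlated with the primary variable, then a gene by gene regression reports effects that are not there.

The LEAPP method of Sun, Zhang and Owen (2012) addresses this problem by rotating the primary effects $\gamma$ into one column of the data. The other columns give estimated loadings $\widehat U$. The affected genes are then outliers in a regression of the first column on $\widehat U$.

The main guarantee for LEAPP is their Theorem A.3. It concerns one latent variable having correlation $\rho$ with the primary one, $n\asymp N$ subjects, a known noise level $\sigma$, and loadings with $\|U\|^2\asymp Nn$. The entries of $U^\star=\widehat U/\|\widehat U\|$, ordered by magnitude, must satisfy

$$\sum_{i\le 2s}(U^\star_{(i)})^2+\frac12\sum_{i\le 3s}(U^\star_{(i)})^2\le B<1. \tag{1.1}$$

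The stated bound, for a Dantzig selector, is

$$\|\widehat\gamma-\gamma\|^2\le\frac{16\,\tau^2s\log N}{(1-B)^2},\qquad \tau^2=\frac{\sigma^2}{1-\rho^2}. \tag{1.2}$$

Later work showed that a single coordinate of $\gamma$ can be estimated as well as if the latent variables were observed, provided that the loadings are bounded and $\gamma$ is small enough [Wang et al. (2017), McKennan and Nicolae (2019)]. For the whole vector, Kotekal and Gao (2023) found the minimax rate when the loadings are known and all equal. To our knowledge, the minimax error with unknown loadings has not been determined.

We determine it here. Let $\sigma^2\lambda$ be a lower bound on the squared singular values of the latent term. Suppose that every combination of the loadings keeps a fraction $\delta$ of its squared norm after its $2s$ largest entries are deleted. Some $\delta>0$ is needed to identify $\gamma$, while (1.1) asks for $\delta>1/3$. When the latent variables can be estimated by a singular value decomposition, or when $n$ is bounded, the minimax squared error has order $\tau^2\{s\log(N/s)+\Delta\}$, where

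$$\Delta=\frac1\delta\left[\frac{s}{\log(es)}+\min\left\{\frac{N+s^2}{\delta\lambda},\ \frac{s}{\log(1+s/\sqrt N)}\right\}\right]. \tag{1.3}$$

When $s/N\to0$ and $\Delta$ is of smaller order than $s\log(N/s)$, the leading constant is $2$.

Section 2 gives the model and two estimators, and relates them to earlier work. Section 3 states the upper and lower bounds. Section 4 has conclusions, including what remains open. All proofs are in the Appendix.

## 2. Notation and models

### 2.1. Data, parameters and risk

We observe $Y\in\mathbb R^{N\times n}$ and a unit vector $g\in\mathbb R^n$, with

$$Y=\gamma g^{\mathsf T}+UV^{\mathsf T}+\sigma E. \tag{2.1}$$

The entries of $E$ are independent $\mathcal N(0,1)$, and $\sigma$ is known, as it is for (1.2). We condition on $V$. Observed covariates can be projected out first, and known unequal variances can be removed by scaling the rows.

Let $T_j(x)$ be the Euclidean distance from $x$ to the set of $j$-sparse vectors. The parameter set $\Theta$ consists of the triples $(\gamma,U,V)$ such that:

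1. $\gamma$ is $s$-sparse;
2. $V$ has at most $k$ columns, they are orthonormal, and $\|V^{\mathsf T}g\|\le\rho$;
3. $U^{\mathsf T}U\succeq\sigma^2\lambda I$;
4. $T_{2s}(z)^2\ge\delta\|z\|^2$ for every $z$ in the column space of $U$.

There is no upper bound on the entries of $\gamma$ or $U$, and the latent variables may have very different strengths. To see why condition 4 is needed, suppose that the column space contains a nonzero difference $z$ of two $s$-sparse vectors. Then $zg^{\mathsf T}$ can be moved between the first two terms of (2.1).

Unless stated otherwise, $1\le s\le N/100$, $n\ge k+1$, $0<\delta\le1/2$ and $\lambda>0$. We fix $k\ge1$, $\rho\in(0,1)$ and an error probability $\beta\in(0,1/4]$. The minimax risk is

$$\mathcal R=\inf\Big\{t:\ \sup_\Theta\Pr(\|\widehat\gamma-\gamma\|^2>t)\le\beta\ \text{ for some estimator }\widehat\gamma\Big\}.$$

Estimators may be randomized and may use the numbers that define $\Theta$.

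An oracle given $V$ can use least squares to obtain $\gamma$ plus independent errors of variance at most $\tau^2$. As $s/N\to0$, the minimax error in that sequence model is asymptotic to $2\tau^2s\log(N/s)$ [Donoho et al. (1992), Su and Candès (2016)].

### 2.2. Data rotation and splitting

After the rotation of Sun, Zhang and Owen, we may take $g=(1,0,\dots,0)^{\mathsf T}$. Write $Y=(y,Y^{(\ell)})$ and $V^{\mathsf T}=(v,V_2^{\mathsf T})$, where $y$ and $v$ are single columns.

Next we split the data by adding noise, a device found in Nemirovski (2000). Take a small $p>0$, and put $p_1=\dots=p_4=p$ and $p_5=1-4p$. Draw independent standard Gaussian matrices $G_j$ and set

$$Y^{[j]}=Y+\sigma p_j^{-1/2}G_j-\sigma\sum_{l=1}^5p_l^{1/2}G_l .$$

A covariance calculation shows that the five copies are independent. Copy $j$ follows (2.1) with noise variance $\sigma^2/p_j$.

Let $\widehat W$ hold the top $k$ right singular vectors of the last $n-1$ columns of $Y^{[1]}$. Put $R=\operatorname{diag}(1,\widehat W)$ and $L=UV_2^{\mathsf T}\widehat W$. We will show that, with high probability, the other matrices $Y^{[j]}R$ have conditional mean

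$$(\gamma+L\alpha,\ L),\qquad\text{where}\quad\|\alpha\|^2\le A^2:=\frac{\rho^2}{(1-p)(1-\rho^2)}. \tag{2.2}$$

### 2.3. Estimating $\alpha$ and $\gamma$

Equation (2.2) is a regression with outliers, noisy predictors and unrestricted leverage. The remaining steps are as follows, with exact definitions in Section A.3.

1. Use copy 2 to mark the genes that may have high leverage, and to assign each gene a frequency that increases with its apparent leverage.
2. Find $\widehat a$, with $\|\widehat a\|\le A$, whose residuals in copy 4 pass two tests. On the marked genes they must look like an $s$-sparse vector plus noise. On the other genes, a bounded score must be nearly uncorrelated with the loadings in copy 3. Each gene's score is deconvolved at its own frequency.
3. Soft threshold $Y^{[5]}R(1,-\widehat a^{\mathsf T})^{\mathsf T}$ at $\sqrt{2\log(N/s)}$ noise standard deviations to get $\widehat\gamma$.

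The first test handles every $\delta>0$. The second pools many small loadings without attenuation bias. The gene specific frequencies produce the term $s^2/(\delta\lambda)$ in (1.3).

### 2.4. A convex version

In the setting of (1.2) a simpler method is enough. Let $\widehat U=Y^{(\ell)}\widehat w$, where $\widehat w$ is the top right singular vector of $Y^{(\ell)}$. Choose $c_N\to\infty$ as slowly as desired, with $c_N\le\log N$, and let $\operatorname{clip}$ truncate to $[-\sigma c_N,\sigma c_N]$. Let $\widehat a$ solve the Huber equation

$$\sum_i\widehat U_i\operatorname{clip}(y_i-a\widehat U_i)=0 .$$

Then apply SLOPE [Bogdan et al. (2015)] to the residuals:

$$\widetilde\gamma=\arg\min_x\ \tfrac12\|y-\widehat a\widehat U-x\|^2+\sum_j\theta_j|x|_{(j)},\qquad\theta_j=(1+\epsilon)\sigma\sqrt{2(1+\widehat a^2)\log(eN/j)}. \tag{2.3}$$

This estimator is not randomized and does not use $s$, $\rho$ or $B$.

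### 2.5. Other methods

Wang et al. (2017) analyze a robust regression form of LEAPP. In our scaling they take $\lambda\asymp Nn$, bounded loadings and $\|\gamma\|_1=o(N)$, and obtain the oracle's limiting distribution for fixed sets of coordinates. McKennan and Nicolae (2019) correct an attenuation bias and reach $\lambda\gtrsim N$, for bounded loadings and bounded effects. Both papers allow unknown unequal variances, which we do not.

Bing, Ning and Xu (2022) bound the error in multivariate regression with hidden variables, and Du, Wasserman and Roeder (2023) treat generalized linear models. Both work through projections onto the estimated loadings. Harada (2026) uses a redescending score, and proves false discovery rate control for known bounded loadings and diverging effects.

Kotekal and Gao (2023, 2024) study the case of a known constant loading vector. They obtain minimax rates for the sparse vector and for the common shift. For $s\le N/100$, their loadings are far from sparse and need no estimation, so the cost $\Delta$ does not appear.

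Carpentier and Verzelen (2019) show that $s/\log(1+s/\sqrt N)$ is the squared separation needed to test $s$-sparsity. They combine higher criticism [Donoho and Jin (2004)] with Fourier statistics going back to Jin (2008). Our Lemma A.3 is a version of their upper bound that holds uniformly over linear combinations of columns.

Our lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Carpentier and Verzelen (2019). Isolating a small set of high leverage rows is an idea used by Clarkson, Wang and Woodruff (2019). The threshold $\sqrt{n(N+n)}$ for estimating right singular vectors appears in Cai and Zhang (2018).

## 3. Performance of the estimators

We begin with the estimator of Section 2.3.

**Theorem 3.1.** *For each $\epsilon>0$ there is $C=C(k,\rho,\beta,\epsilon)$ with the following property. If $\lambda\ge C\sqrt{n(N+n)}$, or if $k=n-1$, then*

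$$\mathcal R\le(2+\epsilon)\tau^2s\log(N/s)+C\tau^2(s+\Delta).$$

The next theorem shows that neither the constant $2$ nor the order of $\Delta$ can be reduced.

**Theorem 3.2.** *There is $c=c(\rho)>0$ such that $\mathcal R\ge c\tau^2\Delta$. Also, for $m=\lfloor N/s\rfloor$ and every $\epsilon\in(0,1)$,*

$$\mathcal R\ge2(1-\epsilon)^2\big(1-2m^{-\epsilon^2/2}\big)\tau^2s\log m. \tag{3.1}$$

*Both bounds hold already with one latent variable, and (3.1) holds even if $V$ is known.*

Take $\epsilon=3/4$ in (3.1) and use $m\ge100$. Under the condition of Theorem 3.1 we get

$$\mathcal R\asymp\tau^2\{s\log(N/s)+\Delta\}.$$

If $s/N\to0$, $\lambda/\sqrt{n(N+n)}\to\infty$ and $\Delta=o(s\log(N/s))$, then

$$\mathcal R=(2+o(1))\,\tau^2s\log(N/s).$$

For bounded $n$ we may enlarge $k$ to $n-1$, and then both conclusions hold without the condition involving $\sqrt{n(N+n)}$.

Two special cases help to interpret $\Delta$.

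*Concentrated loadings.* If $\delta\lambda\ge N$, then $\Delta\asymp s/\{\delta\log(es)\}$. The oracle's rate is attainable if and only if

$$\delta\gtrsim\frac1{\log(es)\log(N/s)} .$$

Thus almost all of the squared norm of a loading vector may sit on $2s$ genes at no first order cost.

*Weak loadings.* If $\delta$ is fixed, then $s+\Delta\asymp s+\min(N/\lambda,\sqrt N)$. The oracle's rate is attainable if and only if $\min(N/\lambda,\sqrt N)\lesssim s\log(N/s)$. For $n\asymp N$ it is enough that $\lambda\ge CN$, whereas (1.2) assumes $\lambda\asymp N^2$.

Our last theorem improves (1.2) under its own hypotheses, using only convex programs after the singular value decomposition.

**Theorem 3.3.** *Let $Y$ follow (2.1) with one latent variable, an $s$-sparse $\gamma$ and a fixed correlation $\rho=g^{\mathsf T}V/\|V\|\in(-1,1)$. Suppose that $\|V\|\to1$ in probability, that $N/n$ and $\|U\|^2/(Nn)$ have finite positive limits, and that (1.1) holds with probability tending to one. Then, with probability tending to one, the estimator (2.3) satisfies*

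$$\|\widetilde\gamma-\gamma\|\le(1+2\epsilon)\tau\sqrt{2s\log(N/s)}+4\sigma c_N\sqrt s .$$

The second term is negligible whenever $c_N^2=o(\log(N/s))$. Compared with (1.2), the constant $16$ becomes essentially $2$, $\log N$ becomes $\log(N/s)$, and the factor $(1-B)^{-2}$ disappears.

## 4. Conclusions

The cost of not observing the latent variables has order $\tau^2\Delta$, whenever that cost exceeds the oracle's own error. It is negligible over a much wider range than the one covered by (1.2). It dominates when the loadings are nearly sparse, or when they are weak and $s$ is small.

Some questions remain. The estimator in Theorem 3.1 uses the numbers defining $\Theta$, and we make no claim about its computing time. We have not tracked how the constants multiplying $\Delta$ depend on $k$ and $\rho$. For growing $n$ and $\lambda$ below $\sqrt{n(N+n)}$ we prove only the lower bounds. The deconvolution also relies on Gaussian noise of known variance.

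## Appendix

We take $\sigma=1$. The constants $c$ and $C$ may change from line to line, and depend only on $k,\rho,\beta,\epsilon$. A subscript $i$ on a matrix denotes row $i$, written as a column. The set $S$ has size $s$ and contains the support of $\gamma$.

### A.1. Preliminaries

**Lemma A.1.** *Let $(B_i,X_i)\in\mathbb R\times\mathbb R^{k+1}$ be independent pairs. Let the functions $\phi_i$ have supremum norm and total variation at most one. Then*

$$\mathbb E\sup_w\Big|\sum_i\big\{B_i\phi_i(X_i^{\mathsf T}w)-\mathbb EB_i\phi_i(X_i^{\mathsf T}w)\big\}\Big|\le C\Big(\sum_i\mathbb EB_i^2\Big)^{1/2}.$$

*Proof.* Each $\phi_i$ is a constant in $[-1,1]$ plus a difference of nondecreasing functions with values in $[0,1]$. Such a function $\phi$ equals $\int_0^11\{\phi>u\}\,du$. So it is enough to treat indicators of half lines $I_i$.

Symmetrize and condition on the pairs. The sets $\{i:X_i^{\mathsf T}w\in I_i\}$ form a class whose VC dimension is bounded in terms of $k$. Under the probability measure with weights proportional to $B_i^2$, its $L_2$ covering numbers at radius $x$ are at most $(C/x)^C$. Dudley's entropy bound gives the result. See van der Vaart and Wellner (1996), Theorem 2.6.4 and Corollary 2.2.8. ∎

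The next fact is the barycentric spanner of Awerbuch and Kleinberg (2008).

**Lemma A.2.** *A nonempty compact set $\mathcal B\subset\mathbb R^k$ contains $h_1,\dots,h_k$ such that every $h\in\mathcal B$ is a linear combination of them with coefficients in $[-1,1]$.*

*Proof.* Work in the span of $\mathcal B$, choose a basis from $\mathcal B$ with the largest absolute determinant, and use Cramer's rule. Repeat a point if the span has dimension below $k$. ∎

Let $f$ be the density of a sum of four independent uniform variables on $[-1/4,1/4]$. It is twice continuously differentiable and vanishes outside $[-1,1]$. Its characteristic function $K(x)=\{\sin(x/4)/(x/4)\}^4$ satisfies

$$0\le K(x)\le\min(1,256x^{-4}),\qquad1-K(x)\ge c\min(x^2,1). \tag{A.1}$$

For $\omega\ge1$ define

$$\widehat K_\omega(x)=\int f(t)e^{\omega^2t^2/2}\cos(\omega tx)\,dt,\qquad\widehat F_\omega(x)=\int_0^x\widehat K_\omega(t)\,dt,\qquad F_\omega(x)=\int_0^xK(\omega t)\,dt .$$

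For $\xi\sim\mathcal N(0,1)$ we have $\mathbb E\widehat K_\omega(x+\xi)=K(\omega x)$ and $\mathbb E\widehat F_\omega(x+\xi)=F_\omega(x)$. Two integrations by parts give

$$|\widehat K_\omega(x)|+\omega^{-1}|\widehat K_\omega'(x)|\le Ce^{\omega^2}/(1+\omega^2x^2).$$

So $\widehat K_\omega$ and $\widehat F_\omega$ have supremum norm and total variation at most $Ce^{\omega^2}$. Finally, $F_\omega$ is odd, and

$$c\min(x,1/\omega)\le F_\omega(x)\le C/\omega\qquad(x\ge0). \tag{A.2}$$

### A.2. A uniform test of sparsity

**Lemma A.3.** *Let $X_i=m_i+e_i\in\mathbb R^{k+1}$ for $i\le M$, with independent standard Gaussian $e_i$. For a unit vector $w$, write $m(w)=(m_i^{\mathsf T}w)_{i\le M}$. For each $\omega\ge1$ there is a closed set $\mathcal C$ of unit vectors, computed from the data, such that with probability at least $1-\beta/3$:*

*(a) $\mathcal C$ contains every $w$ for which $m(w)$ is $s$-sparse;*

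*(b) every $w\in\mathcal C$ has $T_s(m(w))^2\le C(s/\omega^2+e^{2\omega^2}\sqrt M)$.*

*Proof.* Let $J$ be a large constant times $\sqrt M$. Put $J'=Je^{\omega^2}$ and $P_t=\Pr(|\xi|>t)$. Define $\mathcal C$ by

$$\sum_i\{1-\widehat K_\omega(X_i^{\mathsf T}w)\}\le s+J',\qquad\#\{i:|X_i^{\mathsf T}w|>t\}\le s+MP_t+Jt^{-4}\quad(t=2,4,8,\dots).$$

Let $B_{it}=1\{\|e_i\|>t/2\}$, so that $\mathbb EB_{it}\le Ct^{-10}$. Apply Lemma A.1 and Markov's inequality, and sum the failure probabilities over $t$. With probability at least $1-\beta/3$, the following hold for all $w$ and $t$. The sum $\sum_i\widehat K_\omega(X_i^{\mathsf T}w)$ is within $J'$ of its mean. Each of

$$\sum_iB_{it}1\{|e_i^{\mathsf T}w|>t\},\qquad\sum_iB_{it}1\{|X_i^{\mathsf T}w|>t\},\qquad\sum_iB_{it}1\{|m_i^{\mathsf T}w|>2t\}$$

is within $Jt^{-4}$ of its mean. The first of these equals $\#\{i:|e_i^{\mathsf T}w|>t\}$, and (a) follows.

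For (b), first note that

$$\Pr(|x+\xi|>t,\ |\xi|>t/2)\ge P_t\qquad(x\ge0,\ t\ge2).$$

If $x\le t/2$, the second event is implied by the first, whose probability is smallest at $x=0$. If $x>t/2$, the event contains $\{\xi>t/2\}$, which has probability at least $e^{3t^2/8}P_t/2\ge P_t$. Hence the second sum above has mean at least $MP_t$.

Fix $w\in\mathcal C$ and put $\nu(x)=\#\{i:|m_i^{\mathsf T}w|>x\}$. We have

$$1\{|X_i^{\mathsf T}w|>t\}\ge B_{it}1\{|X_i^{\mathsf T}w|>t\}+(1-B_{it})1\{|m_i^{\mathsf T}w|>2t\}.$$

Summing gives $(1-Ct^{-10})\nu(2t)\le s+3Jt^{-4}$. Since $\nu$ is monotone, there is a constant $x_0\ge5$ with

$$\nu(x)-s\le C(s+J)x^{-4}\qquad(x\ge x_0). \tag{A.3}$$

Also $\sum_i\{1-K(\omega m_i^{\mathsf T}w)\}\le s+2J'$. By (A.1),

$$\int_0^{5/\omega}2x\nu(x)\,dx\le\frac{C(s+J')}{\omega^2},\qquad\nu(x)-s\le\frac{Cs}{(\omega x)^4}+4J'\quad(x\ge5/\omega). \tag{A.4}$$

Now $T_s(m(w))^2=\int_0^\infty2x(\nu(x)-s)_+\,dx$. Use (A.4) up to $x_0\omega$ and (A.3) beyond it. The total is at most $C(s/\omega^2+\omega^2J')$, which proves (b). ∎

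### A.3. The regression step

**Proposition A.4.** *Let $X'=L+E'$, $X''=L+E''$ and $X=(\gamma+L\alpha,L)+E$, where $L\in\mathbb R^{N\times k}$ and the noise matrices are independent and standard Gaussian. Suppose that $\gamma$ is $s$-sparse and $\|\alpha\|\le A$. Suppose also that every $z$ in the column space of $L$ equals $Lh$ for some $h$ with $\mu\|h\|^2\le T_{2s}(z)^2$. Put*

$$\psi=\frac s{\log(es)}+\frac{N+s^2}\mu,\qquad\psi_0=\frac s{\log(1+s/\sqrt N)}.$$

*There is an estimator $\widehat a$ with $\|\widehat a\|\le A$ such that, with probability at least $1-\beta$,*

$$T_{2s}\big(L(\alpha-\widehat a)\big)^2\le C\min(\psi,\psi_0).$$

*Proof.* For $\|a\|\le A$ put

$$w_a=\frac{(1,-a^{\mathsf T})^{\mathsf T}}{\sqrt{1+\|a\|^2}},\qquad d(a)=\frac{L(\alpha-a)}{\sqrt{1+\|a\|^2}} .$$

The mean of $Xw_a$ agrees with $d(a)$ outside $S$. Let $\mathcal C_H$ be the set from Lemma A.3 for the rows of $X$ in $H$. On the event of that lemma, $w_\alpha\in\mathcal C_H$, and $w_a\in\mathcal C_H$ implies

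$$T_{2s}(d(a)_H)^2\le C\big(s/\omega^2+e^{2\omega^2}\sqrt{|H|}\big). \tag{A.5}$$

Below, $\widehat a$ is the lexicographically first point of a compact feasible set, or $0$ if that set is empty. It is enough to bound $T_{2s}(d(\widehat a))^2$.

*Step 1: the bound $\psi_0$.* Let $H$ contain all rows, and require only $w_{\widehat a}\in\mathcal C_H$. Put $x=s/\sqrt N$ and $\omega^2=\max(1,\frac14\log x)$. Then $\omega^2\ge c\log(1+x)$ and $e^{2\omega^2}\le e^2+\sqrt x\le Cx/\log(1+x)$. So (A.5) gives the bound $C\psi_0$.

*Step 2: tuning for the bound $\psi$.* Put $b=s+\psi$ and $r^2=b/\mu$. We will choose a constant $\eta\le1/8$, and then a constant $r_0$ with $r_0^2\le1/(512k^2)$.

If $r>r_0$, then $r_0^2\mu\le2s+(N+s^2)/\mu$. This gives $\mu\le C(s+\sqrt N)$ and hence $\psi\ge c(s+\sqrt N)\ge c\psi_0$. Step 1 covers this case, and also the case $\psi\ge\psi_0$.

Assume now that $r\le r_0$, and set $\omega^2=\max(1,r_0^2b/\psi)$. We have $b/\psi\le\log(e^2s)$ and $b^2/(\mu\psi)\le2s^2/(\mu\psi)+2\psi/\mu\le4$. Therefore

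$$\psi\le b/\omega^2\le\psi/r_0^2,\qquad\omega r\le2r_0,\qquad r^2N\le b\psi\le b^2/\omega^2,\qquad e^{8\omega^2}\le e^{10}b. \tag{A.6}$$

The constants in Steps 3 and 4 do not depend on $\eta$ or $r_0$.

*Step 3: marked genes and frequencies.* Define the nonrandom sets

$$\mathcal B_0=\{h:\|h\|\le r,\ T_{2s}(Lh)^2\le b\},\qquad H_0=\Big\{i:\max_{h\in\mathcal B_0}|L_i^{\mathsf T}h|>2\eta\Big\}.$$

Every $h\in\mathcal B_0$ has $\sum_i\min\{1,(L_i^{\mathsf T}h)^2\}\le2s+b\le3b$. Lemma A.2 then gives $|H_0|\le k^2b/\eta^2$. By Markov's inequality there is $C_0\ge1$ such that, with probability at least $1-\beta/3$,

$$\sum_ie^{\|E_i'\|^2/4}\le C_0N,\qquad\sum_{i\in S}\|E_i'\|\le C_0s,\qquad\sum_{i\in H_0}\|E_i'\|^2\le C_0|H_0|. \tag{A.7}$$

We condition on an $X'$ for which (A.7) holds.

Let $\mathcal B$ be the set of $h$ with $\|h\|\le r$ for which $X'h$ can be written as $z+e$, where

$$\sum_i\min(1,z_i^2)\le3b,\qquad\sum_i\exp\{e_i^2/(4r^2)\}\le C_0N .$$

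This set is compact and is computed from $X'$. By (A.7) it contains $\mathcal B_0$. Put

$$q_i=\min\Big(1,\max_{h\in\mathcal B}|X_i'^{\mathsf T}h|\Big),\qquad H=\{i:q_i>\eta\},\qquad\omega_i=\max(1,\omega q_i).$$

Let $h_1,\dots,h_k$ be given by Lemma A.2 for $\mathcal B$, with decompositions $X'h_j=z^j+e^j$. Then $q_i\le u_i+v_i$, where $u_i=\sum_j\min(1,|z^j_i|)$ and $v_i=\sum_j|e^j_i|$. The triangle inequality and convexity give

$$\|u\|^2\le3k^2b,\qquad\sum_i\exp\{v_i^2/(4k^2r^2)\}\le C_0N .$$

Counting the $i$ with $u_i>\eta/2$ or $v_i>\eta/2$ shows that

$$|H|\le12k^2b/\eta^2+C_0N\exp\{-\eta^2/(16k^2r^2)\}. \tag{A.8}$$

Next, $q_i\le\min\{1,2\max(u_i,v_i)\}$, and $16\omega^2\le1/(8k^2r^2)$ by (A.6). Hence

$$\sum_iq_i^2e^{4\omega^2q_i^2}\le4e^{4\omega^2}\|u\|^2+4\sum_iv_i^2e^{16\omega^2v_i^2}\le C(be^{4\omega^2}+r^2N)\le Cb^2/\omega^2. \tag{A.9}$$

*Step 4: the score.* Define

$$\Psi(a,h)=\sum_{i\notin H}(X_i''^{\mathsf T}h)\,\widehat F_{\omega_i}(X_i^{\mathsf T}w_a).$$

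Its conditional mean is $\sum_{i\notin H}(L_i^{\mathsf T}h)F_{\omega_i}(\mathbb EX_i^{\mathsf T}w_a)$. For $i\notin H$ and $h\in\mathcal B$,

$$|L_i^{\mathsf T}h|\le q_i+r\|E_i'\|. \tag{A.10}$$

Therefore, for each $j$,

$$\begin{aligned}\sum_{i\notin H}e^{2\omega_i^2}\,\mathbb E(X_i''^{\mathsf T}h_j)^2&\le C\sum_ie^{2\omega^2q_i^2}\{q_i^2+r^2(1+\|E_i'\|^2)\}\\&\le C\sum_i\big\{(q_i^2+r^2)e^{4\omega^2q_i^2}+r^2(1+\|E_i'\|^2)^2\big\}\le Cb^2/\omega^2 .\end{aligned}$$

The last step uses $e^x\le1+xe^x$ and $\omega r\le1$, together with (A.6), (A.7) and (A.9).

Apply Lemma A.1 for each $h_j$, and use linearity in $h$. With probability at least $1-\beta/3$, $\Psi(a,h)$ is within $Cb/\omega$ of its mean for all $a$ and all $h\in\mathcal B$. The genes in $S$ have little influence on that mean, because (A.2), (A.7) and (A.10) give

$$\sum_{i\in S\setminus H}|L_i^{\mathsf T}h|\sup|F_{\omega_i}|\le C\sum_{i\in S}\big(q_i/\omega_i+r\|E_i'\|\big)\le Cs/\omega .$$

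So there is a constant $C_1$ such that, for all $a$ and all $h\in\mathcal B$,

$$\Big|\Psi(a,h)-\sum_{i\notin H}(L_i^{\mathsf T}h)F_{\omega_i}(d_i(a))\Big|\le C_1b/\omega. \tag{A.11}$$

We define $\widehat a$ by the constraints

$$\|a\|\le A,\qquad w_a\in\mathcal C_H,\qquad\max_{h\in\mathcal B}\Psi(a,h)\le C_1b/\omega .$$

The set $H$ is independent of $X$. So (A.7), (A.11) and the event of Lemma A.3 hold together with probability at least $1-\beta$. On that event $\alpha$ is feasible, since $d(\alpha)=0$.

Let $d=d(\widehat a)$ and $D=T_{2s}(d)$, and suppose that $D>0$. Put $z=\sqrt b\,d/D$. By hypothesis $z=Lh$ with $\|h\|^2\le b/\mu=r^2$, so $h\in\mathcal B_0\subset\mathcal B$. Feasibility, (A.11), (A.2) and $\omega_i\le\omega$ give a constant $C_2\ge1$ with

$$\sum_{i\notin H}|z_i|\min(\theta|z_i|,1)\le C_2b,\qquad\text{where }\theta=\omega D/\sqrt b. \tag{A.12}$$

*Step 5: conclusion.* Set $\eta=1/(8C_2)$. If $\theta\le4C_2$, then $D^2\le Cb/\omega^2\le C\psi$ and we are done. Otherwise (A.12) gives

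$$\sum_{i\notin H,\ |z_i|\le2\eta}z_i^2\le\max(1/\theta,2\eta)\,C_2b\le b/4 .$$

If $i\notin H$ and $|z_i|>2\eta$, then $i\in H_0$, and (A.10) gives $|z_i|\le2r\|E_i'\|$. By (A.7), the sum of $z_i^2$ over those rows is at most $4r_0^2C_0k^2b/\eta^2$. This is at most $b/4$ for small $r_0$.

Thus $b=T_{2s}(z)^2\le T_{2s}(z_H)^2+b/2$. Rescaling and using (A.5),

$$D^2\le2T_{2s}(d_H)^2\le C\big(s/\omega^2+e^{2\omega^2}\sqrt{|H|}\big).$$

Take $r_0$ small enough that also $2\omega^2\le8r_0^2/r^2\le\eta^2/(64k^2r^2)$. Then (A.8) and (A.6) give

$$e^{2\omega^2}\sqrt{|H|}\le Ce^{2\omega^2}\sqrt b+C\sqrt Ne^{-\eta^2/(64k^2r^2)}\le Ce^{4\omega^2}\sqrt b/\omega^2+Cr^2\sqrt N\le Cb/\omega^2 .$$

Hence $D^2\le Cb/\omega^2\le C\psi$. ∎

### A.4. Proof of Theorem 3.1

Choose $p\in(0,1/4)$ with $2(1+p)/\{(1-p)(1-4p)\}\le2+\epsilon$. Put $Q=V_2^{\mathsf T}\widehat W$. We first show that, with probability at least $1-\beta/3$,

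$$QQ^{\mathsf T}\succeq(1-p)(1-\rho^2)I. \tag{A.13}$$

We have $V_2^{\mathsf T}V_2=I-vv^{\mathsf T}\succeq(1-\rho^2)I$. If $k=n-1$, then $\widehat W$ is orthogonal and (A.13) is immediate.

Otherwise, write the last $n-1$ columns of $Y^{[1]}$ as $Z=M+p^{-1/2}G$, where $M=UV_2^{\mathsf T}$ and $G$ is standard Gaussian. Let $P$ project onto the column space of $U$, and set

$$\kappa=p^{-1}\big(2\|PG\|^2+\|G^{\mathsf T}G-NI\|\big).$$

For unit $x$ we have $2p^{-1/2}|x^{\mathsf T}M^{\mathsf T}Gx|\le\frac12\|Mx\|^2+2p^{-1}\|PG\|^2$. Hence

$$\tfrac12M^{\mathsf T}M-\kappa I\preceq Z^{\mathsf T}Z-(N/p)I\preceq\tfrac32M^{\mathsf T}M+\kappa I .$$

Eigenvalue number $k+1$ of the middle matrix is therefore at most $\kappa$. So every unit $x$ orthogonal to $\widehat W$ has $\lambda\|V_2^{\mathsf T}x\|^2\le\|Mx\|^2\le4\kappa$. It follows that $QQ^{\mathsf T}\succeq(1-\rho^2-4\kappa/\lambda)I$.

Now $\mathbb E\|PG\|^2\le kn$ and $\mathbb E\|G^{\mathsf T}G-NI\|\le C(\sqrt{Nn}+n)$ [Vershynin (2018), Section 4.6]. Markov's inequality and the condition on $\lambda$ give (A.13).

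Condition on copy 1 and assume (A.13). With $L=UQ$ and $\alpha=Q^{\mathsf T}(QQ^{\mathsf T})^{-1}v$, we get $L\alpha=Uv$ and $\|\alpha\|\le A$, which is (2.2). The matrix $L$ has the same column space as $U$. Its nonzero squared singular values are at least $(1-p)(1-\rho^2)\lambda$.

Apply Proposition A.4 to $\sqrt p\,Y^{[j]}R$ for $j=2,3,4$, dropping the first column for $j=2,3$. Its hypothesis holds with $\mu=p(1-p)(1-\rho^2)\delta\lambda$, and we use $\beta/3$ in place of $\beta$. For $d=L(\alpha-\widehat a)$, condition 4 gives

$$\|d\|^2\le T_{2s}(d)^2/\delta\le C\Delta .$$

Given the first four copies, the vector that we threshold is $\gamma+d+t\xi$. Here $\xi\sim\mathcal N(0,I_N)$ and

$$t^2=\frac{1+\|\widehat a\|^2}{1-4p}\le\frac{\tau^2}{(1-p)(1-4p)} .$$

The threshold is $t\theta$, with $\theta=\sqrt{2\log(N/s)}$. Soft thresholding is $1$-Lipschitz, so

$$\|\widehat\gamma-\gamma\|\le\|d\|+t\theta\sqrt s+t\|\xi_S\|+t\Big\{\sum_i(|\xi_i|-\theta)_+^2\Big\}^{1/2}.$$

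Since $\mathbb E(|\xi_i|-\theta)_+^2\le e^{-\theta^2/2}=s/N$, the last two terms are at most $Ct\sqrt s$ with probability at least $1-\beta/3$. Squaring with $(x+y)^2\le(1+p)x^2+(1+1/p)y^2$ completes the proof. ∎

### A.5. Proof of Theorem 3.2

We use latent terms $UV^{\mathsf T}=u(\alpha,1,0,\dots,0)$. Only the first two columns $y$ and $x$ of the data carry information. Their means are $\gamma+\alpha u$ and $u$. Conditions 2–4 hold if $\alpha^2\le\rho^2/(1-\rho^2)$, $\|u\|^2\ge\lambda$ and $T_{2s}(u)^2\ge\delta\|u\|^2$.

*The oracle's term.* Take $s$ disjoint blocks of $m$ genes. Independently in each block, let $\gamma$ equal $\tau\theta$ at one uniformly chosen gene, where $\theta=(1-\epsilon)\sqrt{2\log m}$. All other entries are zero. Put

$$\alpha=\rho/\sqrt{1-\rho^2},\qquad u=t\mathbf 1-\alpha\gamma/(1+\alpha^2).$$

For large $t$ all these parameters lie in $\Theta$. The law of $\alpha y+x$ does not involve $\gamma$, and this vector is independent of $y-\alpha x=\gamma+\tau\xi$. So only the latter matters, and the blocks are independent under the posterior.

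Within a block, let $\Lambda_j$ be the likelihood ratio of position $j$ against pure noise. Take $a=1/(1-\epsilon)$. Any guess of the position is correct with probability at most

$$m^{-1}\mathbb E_0\max_j\Lambda_j\le m^{-1}(m\,\mathbb E_0\Lambda_1^a)^{1/a}=m^{-\epsilon^2}.$$

Let $\gamma'$ be an independent draw from the posterior, and put $\Gamma=\|\gamma\|^2=s\tau^2\theta^2$. Then $\mathbb E(\gamma^{\mathsf T}\gamma')^2\le\Gamma\,\mathbb E\gamma^{\mathsf T}\gamma'\le\Gamma^2m^{-\epsilon^2}$. For a unit vector $w$ parallel to $\widehat\gamma$,

$$\mathbb E(w^{\mathsf T}\gamma)^2\le\mathbb E\big\|\mathbb E(\gamma\gamma^{\mathsf T}\mid Y)\big\|_F\le\{\mathbb E(\gamma^{\mathsf T}\gamma')^2\}^{1/2}\le\Gamma m^{-\epsilon^2/2}.$$

Also $\|\widehat\gamma-\gamma\|^2\ge\Gamma-(w^{\mathsf T}\gamma)^2$. By Markov's inequality, the loss exceeds $\Gamma(1-2m^{-\epsilon^2/2})$ with probability at least $1/2$. This proves (3.1).

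*A reduction for $\Delta$.* Take $\mu\ge\delta\lambda$ and $u=(\sqrt{\mu/\delta},\widetilde u)$. Suppose that $\widetilde u$ has at least $8s$ nonzero entries, all of one magnitude, and that $\|\widetilde u\|^2\ge4\mu$. Then $\|u\|^2\ge\lambda$ and

$$T_{2s}(u)^2\ge\tfrac34\|\widetilde u\|^2\ge\mu+\tfrac12\|\widetilde u\|^2\ge\delta\|u\|^2 .$$

We compare two priors. Prior 0 has $\alpha=0$ and $\gamma_1=0$. Prior 1 has $\alpha=a\in(0,\rho]$ and $\gamma_1=-au_1$. Row 1 has the same law under both.

Suppose that each prior gives $\Theta$ probability at least $7/8$, and that the two marginal laws of the other rows are within $1/8$ in total variation. Then

$$\mathcal R\ge a^2\mu/(4\delta). \tag{A.14}$$

Indeed, a smaller risk would let $\widehat\gamma_1$ distinguish the priors with total error probability at most $2(1/4+1/8)<7/8$.

*Weak loadings.* Suppose that $\delta\lambda\le N$. Put $\mu=\max(\delta\lambda,\sqrt N)$ and $\kappa=4\mu/(N-1)\le8$. For $i\ge2$, take $\gamma_i=0$ and $u_i=\pm\sqrt\kappa$ with independent random signs.

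Relative to $\mathcal N(0,I_2)$, a row has density $\ell_j(w)=e^{-\|v_j\|^2/2}\cosh(v_j^{\mathsf T}w)$ under prior $j$. Here $v_0=\sqrt\kappa(0,1)$ and $v_1=\sqrt\kappa(a,1)$. Under $\mathcal N(0,I_2)$ we have $\mathbb E\ell_j\ell_l=\cosh(v_j^{\mathsf T}v_l)$, and $\ell_0\ge e^{-\kappa/2}$. So the $\chi^2$ divergence for one row is at most

$$e^{\kappa/2}\{\cosh(\kappa+\kappa a^2)-\cosh\kappa\}\le C\kappa^2a^2 .$$

With $a=c\sqrt N/\mu$ and $c$ small, the total variation condition holds. By (A.14),

$$\mathcal R\ge\frac c\delta\min\Big\{\frac N{\delta\lambda},\sqrt N\Big\}\qquad\text{when }\delta\lambda\le N. \tag{A.15}$$

*Effects that imitate the latent variable.* Let $\ell\ge1$ be an integer. Put $r=\sqrt\ell/e$ and $d=c_0/\sqrt\ell$, where $c_0=\min\{\rho,1/(512e)\}$. Then $d\le r/2$.

For a polynomial $P$ of degree at most $\ell$, Bernstein's inequality states that $|P'(x)|\le\ell(r^2-x^2)^{-1/2}\max_{[-r,r]}|P|$. Hence

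$$|P(d)-P(0)|\le2ec_0\max_{[-r,r]}|P| .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu^+-\nu^-$ on $[-r,r]$, of total variation at most $2ec_0$, that integrates each such $P$ to $P(d)-P(0)$. Taking $P=1$ shows that $\nu^+$ and $\nu^-$ have a common mass $q\le1/512$. Writing $\mathsf D_x$ for a point mass at $x$, define

$$\nu_0=\frac{\mathsf D_0+\nu^+}{1+q},\qquad\nu_1=\frac{\mathsf D_d+\nu^-}{1+q}.$$

These probability measures share their first $\ell$ moments. Let $\varphi$ be the standard normal density and $f_j=\varphi*\nu_j$. The Hermite expansion gives

$$\int\frac{(f_1-f_0)^2}\varphi=\sum_{l>\ell}\frac{\{\int x^l\,d(\nu_1-\nu_0)\}^2}{l!}\le4\sum_{l>\ell}\Big(\frac{er^2}l\Big)^l\le4e^{-\ell}.$$

Put $\mu=\max(\delta\lambda,s)$, $t=\sqrt{\mu/s}$ and $a=d/t\le\rho$. Make each row $i\ge2$ active, independently, with probability $\pi=32s/(N-1)\le1/2$. An inactive row has $u_i=\gamma_i=0$. An active row has $u_i=t$, and under prior $j$ its mean $\gamma_i+\alpha t$ is drawn from $\nu_j$.

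By Chebyshev's inequality, fewer than $8s$ rows are active with probability at most $1/18$. The expected number of nonzero $\gamma_i$ with $i\ge2$ is at most $32sq\le s/16$. So there are $s$ or more of them with probability at most $1/16$. Each prior therefore gives $\Theta$ probability at least $7/8$.

Under prior $j$, a row has density $(1-\pi)\varphi(y)\varphi(x)+\pi f_j(y)\varphi(x-t)$. For $j=0$ this is at least $\frac12\varphi(y)\varphi(x)$, and also at least $\frac\pi2\varphi(y)\varphi(x-t)$. So the $\chi^2$ divergence for one row is at most $8e^{-\ell}\min(\pi^2e^{t^2},\pi)$. The total variation condition then holds for some

$$\ell\le C\min\{\log(es),\ \log(e+s^2/N)+\delta\lambda/s\}.$$

Since $a^2\mu=c_0^2s/\ell$, (A.14) gives

$$\mathcal R\ge\frac c\delta\Big[\frac s{\log(es)}+\frac s{\log(e+s^2/N)+\delta\lambda/s}\Big]. \tag{A.16}$$

*Combining the bounds.* If $s^2\ge N$, the second term in (A.16) is at least a constant times the minimum in (1.3). If $s^2<N$, that minimum is at most $2\min\{N/(\delta\lambda),\sqrt N\}$. This is covered by (A.15) when $\delta\lambda\le N$, and is at most $2\le2s/\log(es)$ otherwise. Since $\rho$ is fixed, $\mathcal R\ge c\tau^2\Delta$. ∎

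### A.6. Proof of Theorem 3.3

*The loadings.* Write $Y^{(\ell)}=uw^{\mathsf T}+G$ and $y=\gamma+\alpha u+e$. Here $\|w\|=1$, $\alpha=\rho/\sqrt{1-\rho^2}$, and $u$ is a positive multiple of $U$ with $\|u\|\asymp N$ in probability.

We have $\|G\|=O_p(\sqrt N)$. The perturbation bound of Wedin (1972) gives $\|\widehat w-w\|=O_p(\|G\|/\|u\|)=O_p(N^{-1/2})$, after a choice of sign that does not affect $\widetilde\gamma$. Hence $\widehat U=u+Gw+\zeta$, where

$$\|\zeta\|\le\tfrac12\|u\|\|\widehat w-w\|^2+\|G\|\|\widehat w-w\|=O_p(1).$$

Put $\bar u=U/\|U\|$, which is nonrandom. Then $\|U^\star-\bar u\|=O_p(N^{-1/2})$. By (1.1), the $2s$ largest squared entries of $U^\star$ sum to less than $2/3$. So for large $N$ those of $\bar u$ sum to at most $0.7$.

*The Huber step.* Define $\xi\sim\mathcal N(0,I_N)$ by $\tau\xi=e-\alpha Gw$. With $t=(\alpha-a)\|\widehat U\|$,

$$y-a\widehat U=\gamma+\tau\xi-\alpha\zeta+tU^\star .$$

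The score $\Psi(t)=\sum_iU_i^\star\operatorname{clip}(y_i-a\widehat U_i)$ is continuous and nondecreasing in $t$. We evaluate it at $t_0=3c_N\sqrt s$.

Drop $\alpha\zeta$ and replace $U^\star$ by $\bar u$ inside the clip. By the Lipschitz property and the Cauchy–Schwarz inequality, this changes $\Psi(t_0)$ by $o_p(t_0)$. Replacing the weights $U^\star_i$ by $\bar u_i$ changes it by at most $\|U^\star-\bar u\|(c_N\sqrt s+\tau\|\xi\|+t_0)=o_p(t_0)$. The resulting sum has variance at most $\tau^2$.

The function $x\mapsto\mathbb E\operatorname{clip}(x+\tau\xi_1)$ is odd, increasing and concave on $[0,\infty)$. Its value at $c_N$ is at least $c_N-\tau$. Therefore

$$\frac{\Psi(t_0)}{c_N}\ge\Big(1-\frac\tau{c_N}\Big)\sum_{i\notin S}|\bar u_i|\min(3\sqrt s|\bar u_i|,1)-\|\bar u_S\|_1-o_p(\sqrt s).$$

The sum is smallest when $S$ holds the $s$ largest entries. With $x=\sqrt s\,|\bar u|_{(2s)}$, it is at least

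$$\sqrt s\,\{x\min(3x,1)+0.3\min(3,1/x)\}\ge0.9\sqrt s .$$

On the other hand, $\|\bar u_S\|_1\le\sqrt{0.7s}<0.84\sqrt s$. So $\Psi(t_0)>0$ with probability tending to one, and likewise $\Psi(-t_0)<0$. It follows that $\widehat a\to\alpha$ in probability, and that

$$y-\widehat a\widehat U=\gamma+\tau\xi+d,\qquad\|d\|\le3c_N\sqrt s+O_p(1).$$

*The SLOPE step.* This part follows the lines of Su and Candès (2016). A union bound gives

$$\Pr\{|\xi|_{(j)}^2>2(1+\epsilon)\log(eN/j)\}\le(eN/j)^{-\epsilon j},$$

and the sum of these bounds over $j\le N$ tends to zero. Since $1+\widehat a^2\to\tau^2$, we have $\tau|\xi|_{(j)}\le\theta_j$ for all $j$, with probability tending to one.

Put $D=\widetilde\gamma-\gamma$ and $\|x\|_\theta=\sum_j\theta_j|x|_{(j)}$. Optimality in (2.3) and rearrangement give

$$\|D\|^2\le(\tau\xi+d)^{\mathsf T}D+\|\gamma\|_\theta-\|\widetilde\gamma\|_\theta,\qquad\|\widetilde\gamma\|_\theta\ge\|\widetilde\gamma_S\|_\theta+\sum_{j\le N-s}\theta_{s+j}|D_{S^c}|_{(j)}.$$

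Also $\tau\xi_{S^c}^{\mathsf T}D_{S^c}\le\sum_j\theta_j|D_{S^c}|_{(j)}$. By the Cauchy–Schwarz inequality,

$$\|D\|\le\Big(\sum_{j\le s}\theta_j^2\Big)^{1/2}+\Big\{\sum_{j\le N-s}(\theta_j-\theta_{s+j})^2\Big\}^{1/2}+\tau\|\xi_S\|+\|d\| .$$

We have $\theta_j-\theta_{s+j}\le C\log(1+s/j)$ and $\sum_j\log^2(1+s/j)\le Cs$. So the two middle terms are $O_p(\sqrt s)$. Finally, $\sum_{j\le s}\log(eN/j)\le s\log(N/s)+2s$. The result follows because $c_N\to\infty$. ∎
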